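# On Instance-Optimal Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown binary $n\times m$ matrix records which users like which items, and the task is to find a 1-entry in every row with few queries. We determine the cost of this task for every matrix, up to a logarithmic factor. Our benchmark is an algorithm that knows the matrix up to the order of its rows and columns and is charged for the hardest subset of the users. Its cost lies between $\Omega(\Lambda)$ and $O(\Lambda\log n)$, where $\Lambda$ is given by a fractional set cover program with a quadratic term. A parameter-free online algorithm that remembers a single item is $O(\log n)$-competitive against this benchmark, and no algorithm is $o(\log n)$-competitive. The same algorithm is within $O(\log n)$ of optimal under every monotone, symmetric assumption on the preferences. If an adversary schedules the users, a second algorithm achieves the ratio $O(\log^2 n)$.

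*Keywords:* Recommendation, Online Algorithms, Instance Optimality, Query Complexity

## 1. Introduction

A recommendation system pays for its data by showing people things that they may not want. How much it must pay depends on how their tastes are related. Most algorithms are built around one assumption about this relation, for example that there are few types of users.

Uitto and Wattenhofer [17] asked what can be done without such an assumption. In their setting a store has $n$ customers and $m$ books, and a hidden binary matrix $M$ says who likes what. A query recommends one book to one customer and reveals the corresponding entry. How many queries are needed before every customer has received a book she likes? Depending on $M$, the answer ranges from $n$ to order $nm$. One would like to know which property of $M$ decides the answer, and to have one algorithm that is fast whenever $M$ permits it.

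An algorithm that sees $M$ always pays $n$, so it is useless as a benchmark. The *quasi-offline* algorithm of [17] sees only the distribution of the rows. It still knows which books are the good ones, and for $m=\Theta(n)$ no online algorithm comes within a factor $o(\sqrt n)$ of it. This comparison therefore leaves the cost of an individual matrix undetermined by a polynomial factor.

We let the benchmark know everything except names. A *shuffle* of $M$ applies independent, uniformly random permutations to its rows and columns. An *informed* algorithm knows $M$ and may query any entries of a shuffle of $M$. Let $\mathrm{opt}(M)$ be the least expected cost of an informed algorithm.

One more precaution is needed, because easy customers can encode the names of the books in their preferences and so solve the problem for the difficult ones (Observation 4). We therefore charge the informed algorithm for the hardest group of customers. With $M[R]$ the submatrix formed by the rows in $R$, let

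$$\mathrm{OPT}(M)=\max_R\ \mathrm{opt}(M[R]).$$

The informed algorithm may be designed separately for each $R$.

**Definition 1** (Hereditary Competitiveness). *Let $c(A,M)$ be the expected number of queries of algorithm $A$ on input $M$. Then $A$ is hereditarily $\alpha$-competitive if $c(A,M)\le\alpha\cdot\mathrm{OPT}(M)$ for all $M$.*

Our main result is that the best possible ratio is $\Theta(\log n)$. We define a quantity $\Lambda(M)$ by convex programming and show that $\mathrm{OPT}(M)=\Omega(\Lambda(M))$ for every matrix (Theorem 8). We then give an online algorithm of cost $O(\Lambda(M)\log n)$ for arbitrary $n$ and $m$ (Theorem 11). Every algorithm loses a factor $\Omega(\log n)$, even one that chooses its queries freely (Theorem 16).

One consequence needs no benchmark to state. Take any assumption on the preferences that ignores names and remains true when customers like more books. Under that assumption, our algorithm is within $O(\log n)$ of the best algorithm designed for it (Corollary 12). Finally, adversarial arrivals cost at most one more logarithmic factor (Theorem 18).

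## 2. Related Work

The closest work is that of Uitto and Wattenhofer [17], whose model we use. For $m=O(n)$ they obtain cost $O(n\sqrt{n\mathcal E}\log^2n)$, where $\mathcal E$ is the cost per customer in Min Sum Set Cover [11]. Their lower bound of $\Omega(n\sqrt{n\mathcal E})$ uses one family of matrices, whereas our bounds apply to each matrix separately. In [16] they study an offline algorithm that knows the matrix up to a permutation of the rows and relate it to Min Sum Set Cover. That algorithm also knows the names of the books, so it does not pay for finding them.

Drineas, Kerenidis and Raghavan [9] and Awerbuch, Patt-Shamir, Peleg and Tuttle [4] give algorithms for users who belong to large groups with shared preferences. The distributed algorithm of [4] mixes random items with items recommended by other users, and our Algorithm 2 is a layered version of this rule. Alon et al. [3] reconstruct whole preference vectors, and Karzand and Bresler [13] prove nearly optimal regret bounds for random user and item types. The guarantees in these papers are stated in terms of a chosen notion of similarity. We compete with algorithms that may exploit any structure.

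Instance optimality is due to Fagin, Lotem and Naor [10]. Benchmarks that know the input up to relabeling were developed by Afshani, Barbay and Chan [2] and by Grossman, Komargodski and Naor [12]. For collision finding, Ben-Eliezer et al. showed that a logarithmic overhead is necessary [5] and that it suffices slightly below the birthday threshold [6]. In our problem this kind of benchmark forces a polynomial overhead unless subsets are taken into account. That remedy has precedents in private estimation [8] and in hereditary discrepancy, which a convex program also approximates up to logarithmic factors [15].

Several ingredients are familiar from elsewhere. The objective defining $\Lambda$ is the elastic net penalty [19], and equation (1) has the form of Weitzman's reservation value [18]. Staying with one option while a random walk remains positive is a known strategy for finding biased coins [7]. Lemma 6 is a swapping argument in the style of Aaronson [1], whose method Mande, Sanyal and Zamaraev [14] applied to permutation matrices.

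## 3. Model

Let $B$ be the set of $m$ books, and let $N(u)\neq\emptyset$ be the set of books that customer $u$ likes. A customer is *satisfied* once a query has returned a 1-entry in her row, and $U$ denotes the set of unsatisfied customers. We assume $n\ge2$ and count only queries.

With *free access*, an algorithm may query any entry at any time, also in the row of a satisfied customer. The informed algorithm has free access. An *online* algorithm instead receives a customer from $U$ in each round and chooses only the book. The customer is uniformly random, as in [17], except in Section 5.3. An algorithm with free access can simulate an online algorithm.

For $y\in\mathbb R_{\ge0}^B$ we write $y(u)=\sum_{b\in N(u)}y_b$.

**Definition 2.** *Let $r\in\{1,\dots,n\}$. A vector $y\ge0$ is an $r$-cover if the average of $y(u)$ over every set of $r$ customers is at least 1. Let*

$$\Lambda_r(M)=\min_{y\text{ an }r\text{-cover}}\big(m\|y\|_2^2+r\|y\|_1\big),\qquad \Lambda(M)=\max_r\Lambda_r(M).$$

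Each $\Lambda_r$ is the value of a convex quadratic program. The linear term is the cost of offering the books of the cover to $r$ customers. The quadratic term is the cost of finding them, which is small if many books are interchangeable. For example, if the customers form $k$ equal groups and each group likes exactly $d$ books of its own, then $\Lambda=k(m/d+n)$.

The proofs use a dual quantity. A distribution $\mu$ on the customers is *$r$-spread* if $\mu_u\le1/r$ for all $u$.

**Definition 3.** *Let $\mu$ be $r$-spread, and let $p_b=\sum_u\mu_uM_{ub}$ be the popularity of book $b$. The price $\lambda(\mu,r)$ is the solution $\lambda$ of*

$$\sum_b p_b\,(\lambda p_b-r)_+=2m. \tag{1}$$

The left side vanishes for $\lambda\le r$ and increases strictly to infinity once it is positive. Hence the price is unique and exceeds $r$. The vector $y=y^\mu$ with entries $y_b=(\lambda p_b-r)_+/(2m)$ satisfies

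$$\langle p,y\rangle=1,\qquad \lambda p_b\le r+2my_b,\qquad \lambda=r\|y\|_1+2m\|y\|_2^2 . \tag{2}$$

For the last identity, note that the middle relation is an equality when $y_b>0$, multiply it by $y_b$, and sum.

We use the Chernoff–Hoeffding bounds and Ville's inequality. The latter says that a nonnegative supermartingale starting at $x$ ever reaches $a$ with probability at most $x/a$.

## 4. The Informed Algorithm

In this section we bound $\mathrm{OPT}(M)$ from below. We first explain why the maximum over subsets cannot be dropped.

**Observation 4.** *For every algorithm $A$ there is an $n\times n$ matrix $M$ with $c(A,M)=\Omega(\sqrt n/\log n)\cdot\mathrm{opt}(M)$.*

*Proof.* Take $\ell=\lceil10\ln n\rceil$ types of customers, where type $\tau$ likes each book independently with probability $1/3+\tau/(3\ell)$. For large $n$ we can fix an outcome in which no two books are liked by the same set of types and every row density is within $1/(20\ell)$ of its mean. Divide all but $k=\lfloor\sqrt n\rfloor$ customers evenly among the types. Each remaining customer likes a single, independently and uniformly chosen book. On average, $A$ spends at least $kn/2$ queries on these $k$ rows.

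The informed algorithm samples rows and estimates their densities. With $\operatorname{polylog}n$ queries and failure probability at most $1/n$, it finds a row of every type. Reading these $\ell$ rows identifies all books. For each customer it then alternates between the at most $k$ special books and random books, at total expected cost $O(n+k^2)$. A failure costs at most $n^2$, since no query needs to be repeated. Hence $\mathrm{opt}(M)=O(n\log n)$. □

Next we relate covers to prices.

**Lemma 5.** *For every $r$ we have $\Lambda_r\le\max_\mu\lambda(\mu,r)\le2\Lambda_r$, where $\mu$ ranges over the $r$-spread distributions.*

*Proof.* Let $f(z)=m\|z\|_2^2+r\|z\|_1$. Fix $\mu$ and put $y=y^\mu$. If $z\ge0$ and $\langle p,z\rangle\ge1$, then convexity and (2) give

$$f(z)\ge f(y)+\sum_b(r+2my_b)(z_b-y_b)\ge f(y)+\lambda\langle p,z\rangle-\lambda\ge f(y).$$

So $y^\mu$ minimizes $f$ over these $z$. By (2), $\lambda/2\le f(y^\mu)\le\lambda$.

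The $r$-spread distributions are exactly the mixtures of uniform distributions on sets of size $r$. Every $r$-cover $z$ therefore has $\langle p,z\rangle=\sum_u\mu_uz(u)\ge1$, and so $\Lambda_r\ge\lambda/2$.

Conversely, the program for $\Lambda_r$ has one linear covering constraint for each set of size $r$. Their Lagrange multipliers are not all zero, because the optimum is not $z=0$. After normalization they define a mixture $\mu$ for which the optimal $r$-cover also minimizes $f$ subject only to $z\ge0$ and $\langle p,z\rangle\ge1$. For this $\mu$ we get $\Lambda_r=f(y^\mu)\le\lambda(\mu,r)$. □

Now fix an algorithm that runs on a shuffle of a binary matrix $M$. We name rows and columns by their positions before the shuffle. Let $x_{ub}$ be the probability that entry $(u,b)$ is queried. Let $h_u$ and $h_b$ be the probabilities that a 1-entry is found in row $u$ and in column $b$, respectively. The next lemma is all we need to know about the algorithm.

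**Lemma 6.** *For all rows $u$ and $v$,*

$$h_u\le2\sum_b(M_{ub}+M_{vb})\min\{x_{ub},x_{vb}\}, \tag{3}$$

$$h_u\le2\sum_bM_{ub}\,x_{vb}+2h_v. \tag{4}$$

*The same holds with rows and columns interchanged.*

*Proof.* The case $u=v$ is immediate. Otherwise let $Z=\{u,v\}\times(N(u)\cup N(v))$. Fix the coins of the algorithm, and compare a shuffle with the one in which $u$ and $v$ trade places. The set $Z$ occupies the same positions in both, and the two shuffled matrices agree in all other positions.

The two executions thus coincide up to and including the choice of the first query into $Z$. If this query is $(u,b)$ in one execution, it is $(v,b)$ in the other. Hence the first query into $Z$ is $(u,b)$ and $(v,b)$ with the same probability $z_b$, and $z_b\le\min\{x_{ub},x_{vb}\}$.

Finding a 1-entry in row $u$ requires a query into $Z$, so

$$h_u\le2\sum_{b\in N(u)}z_b+2\sum_{b\in N(v)}z_b.$$

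This gives (3). It also gives (4), since $\sum_{b\in N(v)}z_b\le h_v$. The argument applies equally to the transposed matrix. □

An informed algorithm profits from customers who lead it quickly to valuable books. We now show that such customers carry at most half of the weight, and that the others are hard to satisfy on their own.

**Lemma 7.** *Let $\mu$ be $r$-spread and $\lambda=\lambda(\mu,r)$. There is a set $R$ with $\mu(R)\ge1/2$ such that every algorithm that makes $t$ queries in expectation on a shuffle of $M[R]$ has*

$$\sum_{u\in R}\mu_uh_u\le328\,t/\lambda .$$

*Proof.* Let $y=y^\mu$ and

$$\varphi_u=y(u)+4\|y\|_1|N(u)|/m .$$

By (2), $\sum_u\mu_uy(u)=1$ and $\sum_u\mu_u|N(u)|=\sum_bp_b\le m(r+2\|y\|_1)/\lambda$. Since $\|y\|_1^2\le m\|y\|_2^2$, we obtain

$$\sum_u\mu_u\varphi_u\le1+\frac4\lambda\big(r\|y\|_1+2m\|y\|_2^2\big)=5 .$$

Let $R=\{u:\varphi_u\le10\}$. Markov's inequality gives $\mu(R)\ge1/2$. From now on $u$ and $v$ range over $R$, while $p$ and $y$ keep their values. Put $t_u=\sum_bx_{ub}$, so that $\sum_ut_u\le t$.

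We first bound how many valuable books are found. The column version of (3) implies $h_b\le2\sum_u(M_{ub}x_{ub'}+M_{ub'}x_{ub})$ for all books $b,b'$. Summing over $b$ and averaging over $b'$ gives

$$H:=\sum_bh_b\le\frac4m\sum_u|N(u)|\,t_u .$$

The column version of (4), summed over $b'$, gives $mh_b\le2\sum_uM_{ub}t_u+2H$. We multiply by $y_b$ and sum to get

$$m\sum_by_bh_b\le2\sum_ut_u\varphi_u\le20t. \tag{5}$$

Now we turn to the customers. Let $w_b=\min\{h_b,\frac1r\sum_vx_{vb}\}$. If $M_{ub}=1$, then $x_{ub}\le h_b$, and therefore $\sum_v\mu_v\min\{x_{ub},x_{vb}\}\le w_b$. Multiply (3) by $\mu_u\mu_v$ and sum over $u$ and $v$. By symmetry, (2) and (5),

$$\mu(R)\sum_u\mu_uh_u\le4\sum_bp_bw_b\le\frac4\lambda\sum_b(r+2my_b)\,w_b\le\frac4\lambda(t+40t).$$

The claim follows from $\mu(R)\ge1/2$. □

**Theorem 8.** *For every matrix $M$, every $r$ and every $r$-spread $\mu$, we have $\mathrm{OPT}(M)\ge\lambda(\mu,r)/656$. In particular, $\mathrm{OPT}(M)\ge\Lambda(M)/656$.*

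*Proof.* An algorithm that satisfies all of $R$ has $h_u=1$ for all $u\in R$, so Lemma 7 gives $1/2\le328t/\lambda$. The second statement follows from Lemma 5. □

## 5. Online Algorithms

We first give an algorithm for random arrivals and show that its ratio is the best possible. Afterwards we let an adversary choose the customers.

### 5.1. Customers Arrive at Random

Algorithm 1 picks a random book and keeps recommending it for as long as the book pays for itself. A recommendation costs the book one unit of credit, and each satisfied customer earns it a reward. The right reward is unknown, so it grows slowly with the number of books tried.

**Algorithm 1** Credit$(U,B)$

```
while U is not empty do                              // a phase
    r ← |U|;  k ← 0
    while |U| > r/2 do                               // a trial
        k ← k + 1;  credit ← 1
        Choose b ∈ B uniformly at random.
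        while credit > 0 and U is not empty do
            Recommend b to the arriving customer u.
            credit ← credit − 1
            if u likes b then
                Remove u from U.
                credit ← credit + ⌈k/r⌉
```

For a nonempty set $S$ of customers, let $\lambda(S)$ be the price of the uniform distribution on $S$ with parameter $|S|$. Let $\lambda^*=\max_S\lambda(S)$. By Lemma 5, $\lambda^*\le2\Lambda(M)$.

**Lemma 9.** *Conditioned on any history, a trial with index $k\ge8\lambda^*$ satisfies at least $r/(4\lambda^*)$ customers in expectation.*

*Proof.* Let $s=|U|>r/2$ at the start of the trial, and let $p_b$ be the fraction of $U$ that likes $b$. Call $b$ *popular* if $p_b>s/\lambda(U)$. By (1),

$$\sum_{b\text{ popular}}p_b^2\ge2m/\lambda^* .$$

Suppose that the trial picks a popular book $b$. The reward $L=\lceil k/r\rceil$ satisfies $L\ge4\lambda^*/s\ge4/p_b$. With probability $p_b$ the first recommendation succeeds, and the credit becomes $L$.

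As long as the trial has satisfied fewer than $sp_b/2$ customers, each further recommendation succeeds with probability at least $p_b/2\ge2/L$. In such a round, $\exp(-\mathrm{credit}/L)$ is multiplied in expectation by at most

$$e^{1/L}\Big(1-\frac2L\Big(1-\frac1e\Big)\Big)\le1 .$$

This supermartingale starts at $1/e$ and equals 1 when the credit runs out. With probability at least $1-1/e>1/2$, the trial therefore satisfies at least $sp_b/2$ customers. The expected number of satisfied customers is at least

$$\frac1m\sum_{b\text{ popular}}p_b\cdot\frac12\cdot\frac{sp_b}2\ge\frac s{2\lambda^*}\ge\frac r{4\lambda^*}.\qquad\square$$

**Lemma 10.** *Conditioned on any history, a phase makes at most $25\lambda^*$ queries in expectation.*

*Proof.* A phase satisfies at most $r$ customers. By Lemma 9, the expected number of its trials with index at least $8\lambda^*$ is at most $4\lambda^*$. Its total number $J$ of trials thus has $\mathbb E[J]\le12\lambda^*$. Each query uses one unit of credit, and the phase issues at most $J+r\lceil J/r\rceil\le2J+r$ units. Finally $r\le\lambda^*$, because $\lambda(S)>|S|$ for all $S$. □

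**Theorem 11.** *Algorithm 1 makes at most $50\Lambda(M)(1+\log_2n)$ queries in expectation and is hereditarily $O(\log n)$-competitive. Moreover, for every matrix,*

$$\Lambda(M)/656\le\mathrm{OPT}(M)\le50\Lambda(M)(1+\log_2n).$$

*Proof.* Every phase at least halves $|U|$, so there are at most $1+\log_2n$ phases. Lemma 10 bounds the cost, and Theorem 8 gives the ratio and the left inequality. Deleting rows does not increase $\lambda^*$, so the same cost bound holds on every shuffle of every $M[R]$. This gives the right inequality. □

**Corollary 12.** *Let $\mathcal P$ be a class of $n\times m$ matrices without zero rows that is closed under permuting rows, permuting columns, and changing 0-entries to 1-entries. If some algorithm with free access has cost at most $Q$ on all of $\mathcal P$, then Algorithm 1 has cost $O(Q\log n)$ on all of $\mathcal P$.*

*Proof.* Let $M\in\mathcal P$. Any shuffle of $M[R]$ becomes a member of $\mathcal P$ when $n-|R|$ rows of ones are appended. Hence $\mathrm{opt}(M[R])\le Q$ for every $R$, and Theorem 11 applies. □

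The logarithm is needed only for the last customers. Algorithm 1 satisfies all but $\varepsilon n$ customers within $25\lambda^*\lceil\log_2(1/\varepsilon)\rceil$ expected queries. By Lemma 7 for a uniform $\mu$, there is a set $R$ on which an informed algorithm needs $\lambda^*/1312$ queries to satisfy even half of the customers. For the task of satisfying 99% of the customers, Algorithm 1 is therefore hereditarily $O(1)$-competitive.

Theorem 11 also contains the upper bound of [17]. Let $C=n\mathcal E$ be the Min Sum Set Cover cost of $M$, that is, the least sum over all customers of the position of their first liked book in a common order. An optimal order uses $k\le\sqrt{2C}$ books. Its first $\min\{k,\lceil2C/r\rceil\}$ books miss fewer than $r/2$ customers, so weight 2 on these books gives an $r$-cover. Thus $\Lambda\le6(C+m\sqrt C)$, which is $O(n\sqrt{n\mathcal E})$ for $m=O(n)$.

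### 5.2. A Matching Lower Bound

We build a random matrix from $\Theta(\log n)$ layers of customers. An algorithm without prior knowledge has to pay $\Omega(m)$ for each layer. An informed algorithm can use any one layer to identify enough books for all later layers, so deleting customers does not remove its advantage.

Let $K$ be a large integer, $W=2^K$ and $m=W^{50}$. Layer 0 consists of $m$ customers who like every book. For $1\le j\le K$ put $q_j=8^jW^3$, so that $8W^3\le q_j\le W^6$. Layer $j$ has $m/q_j$ customers, divided equally into $Wq_j$ *types*. Customers of one type have the same preferences, which come from two sources.

- **Noise.** Type $\tau\in\{1,\dots,Wq_j\}$ *marks* each book independently with probability $\delta_{j,\tau}=(1+\tau/(Wq_j))/q_j$. It likes the books it marks.
- **Blocks.** For each $s\in\{1,\dots,K\}$, the types are split in a fixed way into $q_j/2^s$ groups of $2^sW$ types. Each group likes an *$s$-block* of $q_j/4^s$ books. All blocks of the layer are pairwise disjoint and placed uniformly at random.

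All these sizes are integers, and the blocks of a layer contain at most $q_j^2\le m$ books. Noise and blocks are independent, and so are different layers. Call the resulting matrix $M$. It has at most $2m$ rows.

The numbers $\delta_{j,\tau}$ differ pairwise by at least $W^{-13}$, and $1/q_j+W^{-13}\le\delta_{j,\tau}\le2/q_j$. For a set $S$ of types, we call a book *$S$-legible* if at least 200 types in $S$ mark it.

**Lemma 13.** *With probability $1-O(1/m)$, the following hold for layers $1,\dots,K$.*

1. *The fraction of books liked by each type is within $W^{-14}$ of its $\delta_{j,\tau}$.*
2. *In each layer, each book is marked by at most $4W$ types.*
3. *In each layer and for all books $b\ne b'$, fewer than 200 types both mark $b$ and like $b'$.*
4. *For all $i,s\ge1$ with $i+s\le K$ and every set $S$ of $400q_i$ types of layer $i$, all but at most $K^2$ of the $s$-blocks of layer $i+s$ have at least half of their books $S$-legible.*

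*Proof.* Property 1 follows from Hoeffding's inequality, since blocks add at most $q_j/m\le W^{-44}$ to a density. In Property 2 the mean is at most $2W$, so the failure probability is at most $e^{-2W/3}$ for each book and layer.

For Property 3, condition on the blocks and on the marks of $b'$. If $b'$ has at most $4W$ marks, then at most $4W+2^KW\le2W^2$ types of the layer like it. The probability that 200 of them mark $b$ is at most $(4W^2/q_j)^{200}\le W^{-200}$. There are at most $KW^{100}$ choices of the layer and the pair.

For Property 4, fix $i$, $s$, $S$ and the blocks. A book receives more than 400 marks from $S$ in expectation, so the books are independently $S$-legible with probability at least $0.9$. An $s$-block of layer $i+s$ has $2^sq_i$ books. It is less than half legible with probability at most $e^{-q_i/4}$, independently of the other blocks of that layer. A union bound over $S$ and over $K^2$ blocks gives failure probability at most

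$$m^{400q_i}\,m^{K^2}e^{-K^2q_i/4}\le e^{-q_i}$$

for large $K$, since $\ln m\le35K$. A union bound over $i$ and $s$ completes the proof. □

**Lemma 14.** *If Property 2 holds, then every layer $j\ge1$ has a subset $R_j$ with $\mathrm{opt}(M[R_j])\ge m/3280$.*

*Proof.* Consider layer $j$ as a matrix of its own, with $\mu$ uniform and $r=m/q_j$. A book outside its blocks has $p_b\le4/q_j$, so it contributes nothing to (1) at $\lambda=m/5$. The $s$-blocks contain $q_j^2/8^s$ books, each with $p_b\le(2^s+4)/q_j\le3\cdot2^s/q_j$. At $\lambda=m/5$ the left side of (1) is thus at most $(m/5)\sum_s9\cdot2^{-s}<2m$. Hence $\lambda(\mu,r)>m/5$, and Theorem 8 applies. □

**Lemma 15.** *If Properties 1–4 hold, then $\mathrm{OPT}(M)=O(m)$.*

*Proof.* Fix a set $R$ of customers. By Property 1, random books satisfy a customer of layer $j\ge1$ within $q_j$ queries in expectation. Let $i\ge1$ be the first layer with at least a $1/K$ fraction of its customers in $R$. Random books satisfy the members of $R$ in all earlier layers, including layer 0, at expected cost at most $2m$. If no such $i$ exists, we are done. Otherwise the informed algorithm takes three steps.

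*Step 1: finding representatives.* At least $Wq_i/(2K)\ge400q_i$ types of layer $i$ have at least a $1/(2K)$ fraction of their customers in $R$. Fix a set $S$ of $400q_i$ such types. A random row of $M[R]$ has a given type of $S$ with probability at least $W^{-13}/(4K)\ge W^{-14}$.

The algorithm samples $W^{15}$ rows and estimates the density of each from $W^{29}$ random entries. With probability $1-O(1/m)$, every type of $S$ is sampled and all estimates are accurate to within $W^{-14}$. By Property 1 the estimates then determine the types. This step costs $W^{44}\le m$ queries.

*Step 2: identifying books.* The algorithm draws $m/q_i$ columns independently at random and queries them on one representative of each type in $S$. This costs $400m$ queries. By Property 3, an $S$-legible book differs on $S$ from every other book. Since the algorithm knows $M$, it identifies every legible book that it has drawn.

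It now forms a list. For $s=1,\dots,K-i$ in this order, it appends one identified book from each $s$-block of layer $i+s$ that contains one. There are $4^sq_i$ such blocks, so the books for $s$ lie within the first $2\cdot4^sq_i=2q_{i+s}/2^s$ positions. A block that is at least half legible is missed with probability at most

$$\big(1-2^{s-1}q_i/m\big)^{m/q_i}\le e^{-2^{s-1}}.$$

By Property 4, the remaining $s$-blocks belong to at most a $K^2/W^3$ fraction of layer $i+s$.

*Step 3: serving the customers.* In each row the algorithm alternates between the next book of the list, while there is one, and a random book, until it finds a 1-entry. Layers $0,\dots,i$ cost at most $6m$ in expectation. A customer of layer $i+s$ costs at most $4q_{i+s}/2^s$ if her $s$-block is represented in the list, and at most $2q_{i+s}$ in expectation otherwise. The later layers therefore cost at most

$$m\sum_{s=1}^{K}\Big(\frac4{2^s}+2e^{-2^{s-1}}+\frac{2K^2}{W^3}\Big)=O(m).$$

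If Step 1 fails, the list may be empty or wrong. The random books of Step 3 still bound the expected cost by $O(Km)$, so this event contributes only $O(K)$. □

**Theorem 16.** *For infinitely many $n$ and every algorithm $A$, even one with free access, there is an $n\times n$ matrix $M'$ with $c(A,M')=\Omega(\log n)\cdot\mathrm{OPT}(M')$.*

*Proof.* For $j\ge1$, let $R_j$ be the lexicographically first subset of layer $j$ that maximizes $\mathrm{opt}(M[R_j])$. This choice is unaffected by permuting the columns of the layer. Let $M'$ consist of $R_1,\dots,R_K$, each in uniformly random order, followed by enough rows of layer 0 to reach $n=m$ rows.

The layers are independent, and the distribution of each is invariant under column permutations. Condition on all rows of $M'$ outside $R_j$, and on layer $j$ up to a permutation of its columns. The rows $R_j$ of $M'$ are then a shuffle of a fixed matrix, and all other rows are fixed. So $A$ spends at least $\mathrm{opt}(M[R_j])$ queries on these rows in expectation. Summing over $j$ and using Lemmas 13 and 14 gives $\mathbb E[c(A,M')]=\Omega(Km)$.

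On the other hand, $\mathrm{OPT}(M')\le\mathrm{OPT}(M)\le2m^2$ always holds. Lemmas 13 and 15 thus give $\mathbb E[\mathrm{OPT}(M')]=O(m)$. Some outcome therefore has ratio $\Omega(K)$, and $K=(\log_2n)/50$. □

### 5.3. Customers Arrive in Any Order

Now an adversary that knows $M$ and the entire past picks the unsatisfied customer of each round. It may, for instance, insist that the customers be served one after another. Algorithm 2 sorts the customers into *levels* by how often they have been disappointed, and keeps a list of successful books for each level.

**Algorithm 2** Levels$(U,B)$

```
All lists G_0, G_1, ... start empty. They may contain repetitions.
while U is not empty do
    Receive u ∈ U. If this is her a-th visit, set i ← ⌊log₂ a⌋.
    if G_i is empty or a fair coin shows heads then
        Choose b ∈ B uniformly at random.
    else
        Let b be a uniformly random entry of G_i.
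    Recommend b to u.
    if u likes b then remove u from U and append b to G_i.
```

Let $n_i$ be the number of customers that reach level $i$, and let $\kappa=20\ln n$.

**Lemma 17.** *Fix a level $i$ and a vector $y\ge0$ with $\|y\|_1\ge1$. With probability $1-O(n^{-9})$, the number of rounds at level $i$ whose customer has $y(u)\ge1$ is at most $180\kappa\,(m\|y\|_2^2+n_i\|y\|_1)$.*

*Proof.* We consider only rounds at level $i$. For the analysis we maintain weights $Y_b$, initially equal to $y_b$. A book is *open* if it is not in $G_i$ and has positive weight. Let $\eta=1/(4\kappa m)$.

In a round with customer $u$, every open book in $N(u)$ is *charged* and loses weight $\min\{\eta,Y_b\}$. If one of the charged books is recommended, it also *gains* weight $1/\kappa$. It then enters $G_i$, and its weight never changes again. Each open book is recommended with probability between $1/(2m)$ and $1/m$. We prove three facts with Ville's inequality.

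*Covered customers stay covered.* Fix $v$ with $y(v)\ge1$. If a round charges $j$ books of $N(v)$, then $e^{-\kappa Y(v)}$ is multiplied in expectation by at most

$$e^{j/(4m)}\Big(1-\Big(1-\frac1e\Big)\frac j{2m}\Big)\le1 .$$

Hence $Y(v)\ge1/2$ at all times and for all such $v$, except with probability $ne^{-\kappa/2}=n^{-9}$.

*The total weight stays small.* Book $b$ is charged at most $\lceil y_b/\eta\rceil$ times, so there are at most $m(4\kappa\|y\|_1+1)$ charges. A round with $j$ charges has a gain with probability at most $j/m$. Thus $\exp(\#\text{gains}-2\,\#\text{charges}/m)$ is a supermartingale. Except with probability $e^{-\kappa}$, there are at most $10\kappa\|y\|_1$ gains, and the total weight never exceeds $11\|y\|_1$.

*A listed book is not wanted for long.* Suppose that $b$ fills $k\ge1$ of the $g$ entries of $G_i$ and that the current customer likes $b$. Then $k$ increases with probability at least $k/(2g)$, so $1/k$ is multiplied in expectation by at most $1-1/(4g)$. Therefore $k^{-1}\exp\big(\sum1/(4g)\big)$ is a supermartingale starting at 1, where the sum runs over such rounds since $b$ entered the list. Since $k\le g\le n_i\le n$, there are at most $8\kappa n_i$ such rounds, except with probability $e^{-\kappa}$. We take a union bound over the first, second, up to the $n$-th distinct book to enter the list.

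Assume that all three facts hold, and add up the values $Y(u)$ at the start of all rounds. Each round counted in the lemma contributes at least $1/2$. Open books contribute at most $\sum_by_b\lceil y_b/\eta\rceil\le4\kappa m\|y\|_2^2+\|y\|_1$ in total. Listed books contribute at most $8\kappa n_i\cdot11\|y\|_1$. This proves the claim for $n_i\ge1$, and for $n_i=0$ there are no rounds. □

**Theorem 18.** *Against every adaptive adversary, Algorithm 2 makes $O(\Lambda(M)\log^2n)$ queries in expectation. It is therefore hereditarily $O(\log^2n)$-competitive.*

*Proof.* Put $T=720\kappa\Lambda$ and $w_i=2^in_i$. Level $i$ has at most $w_i$ rounds, and $w_0=n\le\Lambda_n\le T$. If $2^i\le T/n$, then $w_{i+1}\le2T$, and all such levels together have at most $2T$ rounds.

There are $O(\log n)$ levels with $T/n<2^i\le5T$. For each of them, apply Lemma 17 to an optimal $r$-cover $y$ with $r=\lceil T/2^i\rceil\le n$. Fewer than $r$ customers have $y(u)<1$. Moreover, $m\|y\|_2^2\le\Lambda$ and $1\le\|y\|_1\le2^i\Lambda/T$. Each customer who reaches level $i+1$ has spent $2^i$ rounds at level $i$, so

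$$2^in_{i+1}\le2^i(r-1)+180\kappa\Lambda\,(1+w_i/T)\le\frac{5T}4+\frac{w_i}4 .$$

Thus $w_{i+1}\le5T/2+w_i/2$. By induction, $w_i\le5T$ up to and including the first level with $2^i>5T$, which consequently nobody reaches. With probability $1-O(n^{-8})$, the algorithm therefore stops within $O(T\log n)$ rounds.

It remains to bound the cost beyond that point. For an optimal 1-cover $y$, the Cauchy–Schwarz inequality gives $1\le y(u)^2\le|N(u)|\,\Lambda/m$ for every $u$. Every round thus succeeds with probability at least $1/(2\Lambda)$, whatever the past. The expected remaining cost is always at most $2n\Lambda$, so the failure event contributes $O(\Lambda)$. The ratio follows from Theorem 8. □

## 6. Conclusion

Measured on the hardest group of customers, the cost of finding a liked book for everyone is determined by $\Lambda(M)$ up to a logarithmic factor, for every matrix $M$. An online algorithm that holds one book and a few counters comes within $O(\log n)$ of this benchmark, although the benchmark knows the whole structure of the input and chooses its queries freely. No algorithm has an asymptotically smaller ratio.

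Two gaps remain. For adversarial arrivals, we have only shown that the optimal ratio lies between $\Omega(\log n)$ and $O(\log^2n)$. Also, the informed algorithm in Section 5.2 relies on exact patterns that additional 1-entries could destroy. Theorem 16 therefore does not show that the logarithm in Corollary 12 is necessary.
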